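# The Worth of a Monitored Metric Against Dynamic Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a monitored metric is worth to the defender in the intrusion response game of Hammar and Stadler, who choose their metric by Kullback–Leibler (KL) divergence. With a fixed number of defensive actions, the worth of every metric tends to zero as the discount factor $\gamma$ tends to one. Unless the defender does best by shutting down the service, a single functional of the metric determines the distance of the value from its limit, up to constants that depend on neither the metric nor $\gamma$. This distance decays as a power of $1-\gamma$ whose exponent is set by a Rényi divergence. For a class of games that contains the published instance, we also find the leading constant. Selection by KL divergence can be worse than the best selection by an unbounded factor. Finally, we find the first-order value when the number of defensive actions grows with the horizon. It has a phase transition, below which further actions harm the defender.

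## I. Introduction

An automated defender acts on measurements, and an IT infrastructure produces many candidates, such as alert counts, login attempts and open connections. Choosing what to monitor therefore precedes computing a strategy.

Hammar and Stadler [1] model intrusion response as a stopping game. The attacker sees the defender's measurements and decides when to start and when to abort an intrusion. Their metric is the one with the largest KL divergence between its distributions without and with an intrusion [1, App. D]. The analysis in [1], like that of the related game in [2], then concerns strategies for a given metric. To our knowledge, the dependence of the *value* on the metric has not been studied.

Classical change detection does not settle this question, because it prescribes a false-alarm rate. In the game, this rate results from the attacker's option to wait. Moreover, each false alarm uses up a defensive action, and an intrusion can end before it is detected.

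This paper has three contributions. First, we bound the value from both sides, uniformly over metrics and discount factors (Theorem 1). Second, we identify the divergence that ranks metrics against a patient attacker and derive a sharp asymptotic law (Theorem 2). Third, we determine how many defensive actions are needed before a metric matters to first order (Theorem 3).

## II. The Metric Selection Use Case

An operator selects one metric and observes it at every time-step. It has $L$ defensive actions, which must be taken in a fixed order and the last of which closes the service. The attacker knows the selected metric and sees its values. We measure a metric's worth by how much it lowers the operator's worst-case loss, compared with observing nothing. If time-steps are short relative to the planning horizon, then $\gamma$ is close to one.

## III. Formalizing the Metric Selection Use Case

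We use the game of [1, §III], written in terms of the defender's loss and with more general parameters.

**States and actions.** The state is $0$ (no intrusion), $1$ (intrusion) or terminal. Play begins at $t=1$ in state $0$. In each step, an observation is drawn, after which the players simultaneously stop or continue. The attacker's first stop *starts* an intrusion, so that the next state is $1$. Its second stop *aborts* the intrusion and ends the game. The defender has $l\le L$ stops left, and its last stop also ends the game.

**Losses and transitions.** A defender stop in state $0$ costs $c_l>0$. If the attacker continues in state $1$, the loss is $r>0$ when the defender continues and $-R_l<0$ when it stops. The game then ends with probability $\phi_l$, if it has not ended already. All other losses are zero. We assume $1>\phi_1\ge\dots\ge\phi_L>0$ and put $\rho_l=1-\phi_l$. Losses are discounted by $\gamma=1-\varepsilon\in(0,1)$.

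**Metrics.** A metric is a pair $f=(f_0,f_1)$ of strictly positive distributions on a finite set. In state $s$, the observation $o_t$ has law $f_s$. Under $\mathbb P_s$ and $\mathbb E_s$, the observations are i.i.d. with law $f_s$. We write $\Lambda_t=f_1(o_t)/f_0(o_t)$.

**Strategies and value.** The defender sees the observations and its own actions. The attacker sees the whole past and the current state. Both may randomize and use their entire histories. The game has a value and optimal strategies (see [4]). Let $v_l=v_l(f)$ be the value from state $0$ with $l$ stops, where $v_0=0$. Since the attacker may never start, $v_l\ge0$.

**Worth.** Let $f^\circ$ be a metric with $f^\circ_0=f^\circ_1$. The worth of $f$ is
$$W(f)=v_L(f^\circ)-v_L(f).$$

**Resting level.** An unopposed intrusion has undiscounted cost $g_l=r/\phi_l$. Define
$$z_0=0,\qquad z_l=\min\{g_l,\ c_l+z_{l-1}\},\qquad \Delta_l=z_l-v_l. \tag{1}$$
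Thus $z_l$ is the cost of spending the best number of stops at once and then staying passive. The *resting level* $j$ is the largest $l\le L$ with $g_l\le c_l+z_{l-1}$, or $0$ if there is none. For $j\ge1$, the game is *regular* if this inequality is strict at $l=j$, and *critical* otherwise.

**Detection curve.** A *test* is a randomized stopping time $\sigma\in\{0,1,\dots,\infty\}$ of the observations. For $q\ge0$, let
$$\beta_l(q)=\sup\{\mathbb E_1[\rho_l^{\sigma}]:\ \mathbb P_0(\sigma<\infty)\le q\}. \tag{2}$$
This is the best probability of raising an alarm before a geometric deadline, at false-alarm probability $q$.

## IV. Game-Theoretic Analysis of the Worth of a Metric

### A. Bounding the Value for All Metrics

**Theorem 1.** *Fix $L$, $r$ and $(c_l,R_l,\phi_l)_{l\le L}$. There is a constant $K_0$, depending only on these parameters, such that (A) and (B) hold for every metric and every $\gamma\in(0,1)$.*

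*(A) If the game is regular, then $\beta_j(\varepsilon)/K_0\le\Delta_L\le K_0\,\beta_j(\varepsilon)$.*

*(B) If the game is critical, then $\delta/K_0\le\Delta_L\le K_0\,\delta$, where $\delta$ is the unique positive solution of $\delta=\beta_j(\varepsilon/\delta)$.*

*(C) If $j=0$, then $0\le\Delta_L=O(\varepsilon)$ for each fixed metric.*

*In all cases, $v_L(f)\to z_L$ and $W(f)\to0$ as $\gamma\to1$.*

*Proof.* The proof is in Appendix A-B. ∎

The theorem says that the attacker's option to wait limits the false-alarm rate to order $\varepsilon$ in a regular game. In a critical game a false alarm costs only about $\delta$, so the defender can afford the rate $\varepsilon/\delta$.

### B. Ranking Metrics through Rényi Divergence

Let $j\ge1$, and drop the index $j$ from $c,R,g,\phi,\rho$. Put
$$X_n=\rho\Lambda_n,\quad Z_n=X_1\cdots X_n,\quad Z_0=1,\quad M=\max_{n\ge0}Z_n,\quad \mu=\mathbb E_0M\le 1/\phi .$$
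If $\max_o f_1(o)/f_0(o)\le1/\rho$, set $\kappa=1$. Otherwise, convexity gives a unique $\theta>1$ with $\mathbb E_0X_1^\theta=1$, and we set $\kappa=1-1/\theta$. In terms of the Rényi divergence $D_\theta$, this reads
$$\kappa\,D_{1/(1-\kappa)}(f_1\,\|\,f_0)=\ln(1/\rho). \tag{3}$$

Call $f$ *non-lattice* if the values of $\ln X_1$ do not all lie in $d\mathbb Z$ for any $d>0$. For such a metric with $\kappa<1$, the Cramér–Lundberg theorem [16, Ch. XIII, §5] gives a constant $C_*\in(0,\infty)$ with
$$\mathbb P_0(M\ge A)\sim C_*A^{-\theta}\qquad(A\to\infty). \tag{4}$$
Let $T=\inf\{n\ge1:Z_n\le1\}$, which has finite mean because $\mathbb E_0\ln X_1<0$. Define
$$\lambda=C_*\frac{\mathbb E_0[1-Z_T^\theta]}{\mathbb E_0T},\qquad G=\frac{g\,\lambda^{1-\kappa}(g+R\mu)^\kappa}{\kappa\rho\phi\mu^2}. \tag{5}$$

**Theorem 2.** *Fix a game with $j\ge1$ and let $\varepsilon\to0$.*

*(A) For each metric, $\Delta_L=\Theta(\varepsilon^\kappa)$ in the regular case and $\Delta_L=\Theta(\varepsilon^{\kappa/(1+\kappa)})$ in the critical case. If $\kappa<1$, then $W(f)\sim\Delta_L$.*

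*(B) If $j=1$, $\kappa<1$ and $f$ is non-lattice, then*
$$W(f)\sim\Delta_L\sim\Delta^*:=\begin{cases}G\,\big(\varepsilon/(c-g)\big)^{\kappa}&\text{(regular)},\\ (G\varepsilon^\kappa)^{1/(1+\kappa)}&\text{(critical)}.\end{cases}$$

*(C) For each $\eta\in(0,1)$ there are binary metrics $f,f'$ with increasing likelihood ratios and the following properties. Both KL divergences of $f$ exceed both of $f'$, and*
$$D_{\rm KL}(f_0\|f_1)>1/\eta,\qquad D_{\rm KL}(f'_0\|f'_1)<\eta.$$
*Nevertheless, $\kappa(f)=1$, $\kappa(f')<\eta$ and $W(f)/W(f')\to0$.*

*Proof.* The proof is in Appendices A-C and A-D. ∎

Part (B) is attained by explicit strategies. The attacker randomizes its start and its abort so that the defender's posterior odds are reflected at two barriers. The defender spends $L-1$ stops at once. It then tracks a likelihood ratio reflected at two barriers and stops with a fixed probability at the upper one.

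### C. Games with Many Stop Actions

We now let $L$ grow, keeping the dependence on $l$ that is used in [1].

**Theorem 3.** *Let $c_l=c/l$, $R_l=R/l$ and $\phi_l=\phi/l$, with $c,R,r,\phi$ fixed. Fix a metric with $I=D_{\rm KL}(f_1\|f_0)>0$ and put $H=1/\varepsilon$. As $H\to\infty$, uniformly in $L\ge1$,*
$$v_L=\min\Big\{c\ln L,\ \frac rI\ln^+\frac HL\Big\}+o(\ln H).$$
*For $L=\lfloor H^\alpha\rfloor$ with $0<\alpha<1$,*
$$W(f)=\Big(c\alpha-\frac{r(1-\alpha)}I\Big)^{+}\ln H+o(\ln H).$$

*Proof.* The proof is in Appendix A-E. ∎

## V. Consequences for the Published Game

### A. The Value for the Published Parameters

The evaluation in [1, App. B] has $L=7$, $c_l=2/l$, $R_l=20/l$, $r=1$ and $\phi_l=1/(2l)$. Hence $j=1$ and $g_1=c_1=2$, so this instance is exactly critical. Consider a non-lattice metric whose likelihood ratio exceeds $2$ somewhere. Theorem 2.B gives
$$v_7=\frac{363}{70}-(1+o(1))\left(\frac{8\lambda^{1-\kappa}(2+20\mu)^\kappa}{\kappa\mu^2}\,\varepsilon^\kappa\right)^{1/(1+\kappa)},$$
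where $\kappa=1-1/\theta$ and $\theta>1$ solves $\sum_of_1(o)^\theta f_0(o)^{1-\theta}=2^\theta$.

### B. Discussion of the Results

(*i*) For fixed $L$ and a patient attacker, the operator should select the metric with the smallest $\kappa$. This takes one scalar root per candidate.

(*ii*) A metric improves the order of $\Delta_L$ exactly when some observation has likelihood ratio above $1/(1-\phi_j)$.

(*iii*) KL divergence is the right criterion when $L$ is a power of $H$, but in the opposite direction to the one used in [1].

(*iv*) To first order, the loss increases with $\alpha$ up to $\alpha=r/(r+cI)$ and decreases afterwards. The metric has first-order worth only beyond this point.

These conclusions are asymptotic. They do not show that the alert metric of [1] is a poor choice at $\gamma=0.99$.

## VI. Related Work

### A. Stopping Games with Asymmetric Information

The game comes from [1] and is part of the platform in [3]. Threshold best responses are studied in [1], [2], and a numerical method for one-sided games is given in [4]. Randomized stopping that steers an opponent's belief appears in [14], and a continuous-time fraud detection game is solved in [15]. Our subject is instead how the value depends on the observation law, the horizon and the number of stops.

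### B. Sequential Change Detection

The minimax theory of the CUSUM rule is due to Lorden [5] and Moustakides [6]. Ritov [7] obtains it from a game in which the change point depends on the observations. The statistic built from $\rho\Lambda_t$ originates with Poor [9]. Tartakovsky et al. [10] use it to maximize the probability of detection before a geometric deadline, which is the closest problem to ours. Later work treats changes of unknown duration [11], finite detection windows [12] and covert post-change laws [13]. The formulations in [9]–[13] have a single alarm and a prescribed false-alarm constraint. Ours has many alarms, an opponent who can abort, and no such constraint.

We borrow several tools:

- parallel one-sided tests from [5];
- the attacker's starting rule from [7];
- the change-of-measure bound of Lai [8];
- Iglehart's estimate for cycle maxima [17];
- the representation of a stopping value through the running maximum [18].

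CUSUM charts with an upper barrier are studied in [19].

## VII. Conclusion and Future Work

With a fixed number of defensive actions, a patient attacker removes the benefit of any metric, at a rate that (3) determines. With many actions, a metric keeps first-order worth once their number passes an explicit threshold. We have not determined the leading constant for resting levels $j\ge2$ or for lattice metrics, where our results give the order only. Dependent observations are a further open case.

## Appendix A: Proofs

### A. Auxiliary Lemmas

When a level $l$ is fixed, we drop its index and define $X_n,Z_n,M$ with $\rho=\rho_l$. We write $X$ for a fresh copy of $X_1$. A change of measure gives
$$\mathbb E_1\rho^\sigma=\mathbb E_0[Z_\sigma;\sigma<\infty]. \tag{6}$$

**Lemma 1.** *The function $\beta_l$ is nondecreasing and concave, satisfies $\min(q,1)\le\beta_l(q)\le1$, and tends to $0$ as $q\to0$. For $t\ge1$ and $i\le l$,*
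$$\beta_l(tq)\le t\beta_l(q),\qquad \beta_i\le\beta_l\le\beta_i^{\,\ln\rho_l/\ln\rho_i}.$$

*Proof.* Mixing tests gives concavity, and mixing $\sigma=0$ with $\sigma=\infty$ gives the lower bound. For every $n$ we have $\beta_l(q)\le\rho_l^n+q(\max\Lambda_1)^n$, which gives the limit. The scaling inequality follows from concavity. The comparison of levels follows from $\rho_i\le\rho_l$ and Jensen's inequality. ∎

A defender strategy *secures* $u$ if its expected loss is at most $u$ against every attacker, from both initial states $0$ and $1$. Never stopping secures $g_l$. If $u\ge0$ can be secured with $l-1$ stops, then stopping at once secures $c_l+u$ with $l$ stops. Hence $z_l$ can be secured and $\Delta_l\ge0$. Since $z_L=z_j+\sum_{l>j}c_l$,
$$\text{securing }u\text{ with }j\ge1\text{ stops implies }\Delta_L\ge g_j-u. \tag{7}$$

**Lemma 2.** *Let $l=j\ge1$ and $C=c_j+z_{j-1}$. If $0<u\le g$, $u>g-r\beta(q)$ and $q(C-\gamma u)\le\varepsilon u$, then $u$ can be secured.*

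*Proof.* Take a nearly optimal test in (2) and replace it by $\max(\sigma,1)$. Then $\mathbb P_0(\sigma<\infty)\le q$ and $g-r\mathbb E_1\rho^{\sigma-1}\le u$. For each $t\ge0$, run a copy of this test on $o_{t+1},o_{t+2},\dots$ with fresh randomization. Stop at the first time $\tau$ at which a copy fires, and then secure $z_{j-1}$.

Suppose the attacker starts at time $\nu<\tau$, where $\nu=0$ stands for initial state $1$. Given the observation sequence, the intrusion reaches step $\nu+n$ with probability at most $\rho^{n-1}$. Each step costs at most $r$, and step $\tau$ costs at most $0$. Since $\tau$ is no later than the firing time of copy $\nu$, the intrusion costs at most $g-r\mathbb E_1\rho^{\sigma-1}\le u$.

From state $0$, put $N=\tau\wedge\nu$. The loss is at most
$$\mathbb E_0[\gamma^{\tau-1}C;\tau\le\nu]+\mathbb E_0[\gamma^\nu u;\nu<\tau],$$
which equals
$$u-\varepsilon u\sum_{t\ge0}\gamma^t\,\mathbb P_0(N>t)+(C-\gamma u)\,\mathbb E_0[\gamma^{\tau-1};\tau\le\nu]. \tag{8}$$
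If $\tau\le\nu$ and $\tau<\infty$, some copy $t<N$ fires, and $\gamma^{\tau-1}\le\gamma^t$. Copy $t$ is independent of $\{N>t\}$. So the last expectation is at most $q\sum_t\gamma^t\mathbb P_0(N>t)$, and (8) is at most $u$. ∎

We turn to the attacker. Given $0<a<b\le\infty$, define three functions of $x\ge0$:
$$k=\min(x,b),\qquad y=\max(a,k),\qquad e=\frac{\rho(y-k)}{1+\rho y}.$$
They satisfy
$$(1-e)\rho y=\rho k+e,\qquad (1-e)(1+\rho y)=1+\rho k. \tag{9}$$

**Lemma 3.** *Suppose $U(x)/(1+x)$ is bounded and, for all $x\ge0$,*
$$U(x)\le c+\gamma(1-e)v_{l-1}-Rk, \tag{10}$$
$$U(x)\le rk+\gamma(1-e)\,\mathbb E_0U(yX). \tag{11}$$
*Then $v_l\ge U(0)$.*

*Proof.* The attacker computes $x_1=0$ and $x_{t+1}=y_tX_{t+1}$. Until the defender's first stop, it starts with probability $e_t$ in state $0$ and aborts with probability $1-k_t/x_t$ in state $1$. After that stop, it aborts in state $1$ and plays optimally against $l-1$ stops in state $0$.

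Fix a pure defender strategy with first stop $\tau$, and let $\omega_t=\prod_{i<t}(1-e_i)$. Consider an observation sequence $o_{1:t}$ with $\tau\ge t$. By (9) and induction, it occurs together with state $0$ with probability $\omega_t\mathbb P_0(o_{1:t})$, and together with state $1$ with probability $\omega_tx_t\mathbb P_0(o_{1:t})$. The loss is therefore at least
$$\mathbb E_0\Big[\sum_{t<\tau}\gamma^{t-1}\omega_trk_t+\gamma^{\tau-1}\omega_\tau\big(c+\gamma(1-e_\tau)v_{l-1}-Rk_\tau\big)\Big],$$
where the last term is zero if $\tau=\infty$. Applying (11) before $\tau$ and (10) at $\tau$ bounds this below by $U(0)$. The remainder at time $t$ is $O(\gamma^t)$, because $\mathbb E_0[\omega_t(1+x_t);\tau\ge t]\le1$. ∎

**Lemma 4.** *There is $K_1$, independent of $f$ and $\gamma$, such that for all $l\ge1$ and $B\in(0,1]$,*
$$\Delta_l\le K_1\varepsilon+\max\big\{\Delta_{l-1}+B-(c_l+z_{l-1}-z_l),\ K_1\beta_l(\varepsilon/B)-(g_l-z_l)\big\}. \tag{12}$$

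*Proof.* Let $K=1+r+\max_l(R_l+2g_l)$ and $K_1=\max_lK(K+2)/(\rho_l\phi_l)$. Put $q=\varepsilon/B$, so that $\beta(q)\ge\varepsilon$, and
$$u=\min\{c+\gamma v_{l-1}-B,\ g-K_1\beta(q)\}.$$
Since $v_{l-1}\le K$ and $K_1\ge2K+1$, it suffices to show $v_l\ge u-(K+1)\varepsilon$. We may assume $u>0$.

Take $b=\infty$ and $a=\varepsilon/(K\beta(q))$, and define
$$\Psi(y)=\sup_\sigma\mathbb E_0[KyZ_\sigma-B;\sigma<\infty].$$
Then $(Ky-B)^+\le\Psi(y)\le Ky$. Also $\mathbb E_0\Psi(yX)\le\Psi(y)$, since a test may wait one step. By Lemma 1, a test with false-alarm probability $q'$ contributes at most $\varepsilon\max(1,q'/q)-\varepsilon q'/q$ to the supremum at $y=a$. Hence $\Psi(a)\le\varepsilon$.

Let $U(x)=rx+\gamma u(1+\rho x)-\Psi(y)$. Condition (10) follows from $\Psi(y)\ge Ky-B$, together with $x,e\le y$ and $K\ge r+R+u+v_{l-1}$.

For (11), use $\Psi(\max(a,yX))\le\Psi(a)+\Psi(yX)$ and $\mathbb E_0X=\rho$ to get
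$$\mathbb E_0U(yX)\ge u(1+\rho y)-\Psi(y)+\big[\rho y\big(\phi(g-u)-\varepsilon\rho u\big)-\varepsilon u-\varepsilon\big].$$
The bracket is nonnegative, because $\rho(\phi(g-u)-\varepsilon\rho u)\ge K(K+1)\beta(q)$ and $y\ge a$. Now (9) and $\Psi\ge0$ give (11). Lemma 3 yields $v_l\ge\gamma u-\varepsilon\ge u-(K+1)\varepsilon$. ∎

### B. Proof of Theorem 1

Let $j\ge1$. By Lemma 1, the equation $\delta'=\beta_j(\varepsilon/\delta')$ has a unique positive solution, and
$$\varepsilon\le\beta_j(\varepsilon)\le\delta'\le\sqrt{\beta_j(\varepsilon)}\le1.$$
Put $\delta=\beta_j(\varepsilon)$ in the regular case and $\delta=\delta'$ in the critical case. In the proof of (A) and (B), all constants are independent of $f$ and $\gamma$.

*Lower bounds.* We apply Lemma 2 and (7), noting that $r<g\le C$.

- In the regular case, take $q=\varepsilon g/(2C)$ and $u=g-r\beta_j(q)/2\ge g/2$. Then $qC\le\varepsilon u$, and $\Delta_L\ge rg\delta/(4C)$.
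- In the critical case, take $q=\varepsilon/(4\delta)$ and $u=g-r\delta/8\ge g/2$. Then $\beta_j(q)\ge\delta/4$ and $C-\gamma u\le2g\delta$, so $\Delta_L\ge r\delta/8$.

*Upper bounds.* Since $\Delta_L\le z_L$, we may assume that $\delta$ is below a small constant.

For $l\le j$, apply (12) with $B=\delta'$. As $\beta_l\le\beta_j$, induction gives $\Delta_l=O(\delta')$. In the critical case this says $\Delta_j=O(\delta)$.

In the regular case it gives $\Delta_{j-1}=O(\sqrt\delta)\le(C-g)/2$. Apply (12) again at level $j$, with $B=\min\{1,(C-g)/2\}$. The first entry of the maximum is nonpositive, so $\Delta_j\le K_1\varepsilon+K_1\delta/B=O(\delta)$.

For $l>j$ we have $g_l>z_l$. Take $B=J\delta\le1$ for a constant $J$. Then $\beta_j(\varepsilon/B)\le\beta_j(\varepsilon)/B\le1/J$, and hence
$$\beta_l(\varepsilon/B)\le J^{-\ln\rho_l/\ln\rho_j}.$$
For large $J$ the second entry in (12) is negative, so $\Delta_l\le\Delta_{l-1}+(K_1+J)\delta$. This proves (A) and (B).

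*Fixed metric.* Now let $j\ge0$. Choose $q_0>0$ with $K_1\beta_l(q_0)\le g_l-z_l$ for all $l>j$. Taking $B=\varepsilon/q_0$ in (12) gives
$$\Delta_L\le\Delta_j+O(\varepsilon), \tag{13}$$
which proves (C). The final assertion follows from $\beta_j(\varepsilon)\to0$. ∎

### C. Proof of Theorems 2.A and 2.C

*Part (A).* If $\kappa=1$, then $Z_n\le1$, so $\beta(q)=q$ for $q\le1$.

Otherwise $Z_n^\theta$ is a $\mathbb P_0$-martingale with mean one. Hölder's inequality and (6) give $\beta(q)\le q^\kappa$. Conversely, let $\sigma_A=\inf\{n\ge0:Z_n\ge A\}$. Under the measure with densities $Z_n^\theta$, the walk $\ln Z_n$ has positive drift, so
$$\mathbb E_0[Z_{\sigma_A}^\theta;\sigma_A<\infty]=1.$$
Take $A=q^{-1/\theta}\ge1$. Since $A\le Z_{\sigma_A}\le A\max X$, we get $\mathbb P_0(\sigma_A<\infty)\le q$ and $\beta(q)\ge(\max X)^{1-\theta}q^\kappa$.

Theorem 1 now gives the order of $\Delta_L$. The claim about $W$ follows from $W(f)=\Delta_L(f)-\Delta_L(f^\circ)$ and $\kappa(f^\circ)=1$.

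*Part (C).* Fix an integer $n>2/\eta$. For $0<t<\min(\phi,\rho)$, let
$$f_0=(\phi,\rho),\quad f_1=(t,1-t),\qquad f_0'=(1-t^n,t^n),\quad f_1'=(1-t,t).$$
As $t\to0$, we have $D_{\rm KL}(f_0\|f_1)\to\infty$ and $D_{\rm KL}(f_1\|f_0)\to\ln(1/\rho)$, while both divergences of $f'$ tend to $0$.

The likelihood ratio of $f$ is below $1/\rho$, so $\kappa(f)=1$. For $f'$ we have $\rho t^{1-n}>1$, and the second observation alone gives $1=\mathbb E_0X^\theta\ge(\rho t^{1-n\kappa})^\theta$. Thus $t^{n\kappa-1}\ge\rho>t$, so $\kappa(f')<2/n$. Fix a small $t$ and apply (A). ∎

### D. Proof of Theorem 2.B

By (7) and (13), it suffices to treat $l=1$, provided that the defender's bound is secured. Write
$$m_0=\mathbb E_0T,\qquad m_1=\mathbb E_0[1-Z_T],\qquad m_\theta=\mathbb E_0[1-Z_T^\theta].$$

The variable $M$ has the law of $\max(1,XM)$. Its law is thus stationary for the chain $Y\mapsto\max(1,XY)$, which regenerates at $1$. The cycle formula gives $\mathbb E_0\sum_{n<T}Z_n=\mu m_0$. Telescoping $1-Z_T$ then yields $m_1=\phi\mu m_0$.

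Define
$$B=c-g+\Delta^*,\qquad b=\frac{B\mu}{g+R\mu},\qquad A^{-\theta}=\frac{\varepsilon\mu}{\lambda b},\qquad a=\frac bA .$$
In both the regular and the critical case, $\Delta^*\sim G(\varepsilon/B)^\kappa$. Hence $A\to\infty$, $a\to0$, $\varepsilon\ln A=o(\Delta^*)$, and
$$\Delta^*\sim\frac{g\lambda A^{1-\theta}}{\kappa\rho\phi\mu^2},\qquad \Delta^*\rho a\,m_1\sim\frac{\varepsilon gm_0}{\kappa}. \tag{14}$$

Let $\zeta_0=1$ and $\zeta_n=\min(\zeta_{n-1},A)X_n$, and let $T_A$ be the first $n\ge1$ with $\zeta_n\le1$. Then $T_A\le T$, and $(T_A,\zeta_{T_A})=(T,Z_T)$ whenever $A>M$. Fix $\eta>0$.

**Step 1: the attacker's bound.** Put $h(x)=(g/\mu)\,\mathbb E_0(xM-b)^+$. This nondecreasing function has four properties.

- Since $M\ge1$, we have $h(x)=h(k)+g(x-b)^+$.
- Since $M$ has the law of $\max(1,XM)$, we have $\mathbb E_0h(yX)=h(y)$ for $y\le b$.
- Since $h$ is $g$-Lipschitz and $h(b)=(g+R)b-B$, we have $h(k)\ge(g+R)k-B$ for $k\le b$.
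- By (4), $h(x)\sim gbC_*(x/b)^\theta/(\mu(\theta-1))$ as $x/b\to0$. In particular, $h(a)m_\theta\sim\varepsilon gm_0/(\theta-1)$.

Let $\tilde g=r/(1-\gamma\rho)=g-O(\varepsilon)$, $\Delta'=(1+\eta)\Delta^*$ and $u=\tilde g-\Delta'$. For $x\le a$, put
$$\xi(x)=\gamma e\Delta'-h(a)+h(x).$$
Run $x_0=x$, $x_{n+1}=\min(x_n,b)X_{n+1}$ until the first time $T'\ge0$ with $x_{T'}\le a$. Define
$$V(x)=\mathbb E_0[\xi(x_{T'})-\varepsilon gT'].$$
Then $V$ is bounded and $V\le a\Delta'$. By dominated convergence,
$$\begin{aligned}\mathbb E_0V(aX)-\varepsilon g&=\mathbb E_0[\xi(a\zeta_{T_A})-\varepsilon gT_A]\\&=\Delta'\rho a\,m_1-h(a)m_\theta-\varepsilon gm_0+o(\varepsilon).\end{aligned} \tag{15}$$
By (14) this equals $\eta\varepsilon gm_0/\kappa+o(\varepsilon)$, which is positive for small $\varepsilon$.

We apply Lemma 3 to
$$U(x)=\tilde gk+\gamma u-h(k)+V(x)-a\Delta'.$$
Condition (10) follows from $\gamma u\le c-B$ and the third property of $h$. The first two properties give
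$$\mathbb E_0U(yX)\ge u+\tilde g\rho y-Q,\qquad Q=h(y)+\varepsilon g-\mathbb E_0V(yX)+a\Delta'\ge0.$$
By (9), the right side of (11) is then at least $\tilde gk+\gamma u+\gamma e\Delta'-Q$. So (11) holds if
$$\gamma e\Delta'-h(y)+h(k)+\mathbb E_0V(yX)-\varepsilon g\ge V(x).$$
For $x>a$ this is an equality, by the definition of $V$. For $x\le a$ it says that (15) is nonnegative. Therefore
$$v_1\ge\gamma u-h(a)-a\Delta'=g-(1+\eta+o(1))\Delta^*. \tag{16}$$

**Step 2: the defender's strategy.** Let $T_+=\inf\{n\ge1:Z_n\ge1\}$, and put
$$\alpha_0=\mathbb P_0(T_+<\infty),\qquad \alpha_1=\mathbb E_1\rho^{T_+}<1.$$
Splitting $M$ at $T_+$ gives $\mu=1-\alpha_0+\alpha_1\mu$. Define $p$ by $pR=(1-p)g(1-\alpha_1)$, and let $A'=(1+\eta)A$. The defender computes
$$Y_0=1,\qquad Y_t=\min\{A',\max(1,Y_{t-1}X_t)\},$$
and stops with probability $p$ whenever $Y_t=A'$.

Let $n(y)\ge0$ be the hitting time of $A'$ from $y$, and put $w(y)=g(1-\mathbb E_1\rho^{n(y)})$. This function is nonnegative and nonincreasing. Write $Y'$ for the successor of $y$.

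- If $y<A'$, then $w(y)=r+\rho\mathbb E_1w(Y')$.
- If $y=A'$, the return time is at most $T_+$, so $r+\rho\mathbb E_1w(Y')\le g(1-\alpha_1)$. Hence $-pR+(1-p)(r+\rho\mathbb E_1w(Y'))\le0=w(A')$.

So $w$ dominates both continuing and aborting, and it bounds the loss in state $1$. Whenever an intrusion starts, it costs at most
$$u':=g(1-d/\rho),\qquad d=\mathbb E_1\rho^{n(1)}.$$

**Step 3: detection and false-alarm probabilities.** For $i=0,1$, let $F_i(s)=\mathbb E_0[Z_{\sigma_s}^i;\sigma_s<\infty]$. Then $F_0(s)=\mathbb P_0(M\ge s)$. Splitting $M$ at $\sigma_s$ and using (4) gives
$$F_1(s)=\mathbb E_0[M;M\ge s]/\mu\sim C_*s^{1-\theta}/(\kappa\mu).$$
With $\sigma=\sigma_{A'}$, the strong Markov property gives
$$F_i(A')=\mathbb E_0[Z_\sigma^i;\sigma<T]+\mathbb E_0[Z_T^iF_i(A'/Z_T);T<\sigma].$$
Since $F_i(A'/z)\sim z^{\theta-i}F_i(A')$ uniformly for $z\le1$, we obtain
$$\mathbb E_0[Z_\sigma^i;\sigma<T]\sim m_\theta F_i(A'). \tag{17}$$

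Regeneration at $1$ and (6) give $d=\mathbb E_0[Z_\sigma;\sigma<T]+d\,\mathbb E_0[Z_T;T<\sigma]$. Hence $d\sim m_\theta F_1(A')/m_1$, and (14) yields
$$g-u'\sim(1+\eta)^{1-\theta}\Delta^*. \tag{18}$$
In particular, $0\le c-\gamma u'\le B$ for small $\varepsilon$.

Let $\pi$ be the $\mathbb P_0$-probability of stopping between two successive visits of $Y$ to $1$. Once $A'$ is reached, the probability of stopping within the same cycle is at most
$$\frac p{1-(1-p)\alpha_0}=\frac g{g+R\mu}.$$
By (17), $\pi\le(1+o(1))(1+\eta)^{-\theta}\varepsilon gm_0/B$. The discounted cycle length $\tilde m=\mathbb E_0\sum_{n<T_{A'}}\gamma^n$ tends to $m_0$. So, for small $\varepsilon$,
$$(c-\gamma u')\pi\le\varepsilon u'\tilde m. \tag{19}$$

**Step 4: the loss from state 0.** The bound (8) applies with $C=c$ and $u=u'$. Let $0=t_0<t_1<\dots$ be the visits of $Y$ to $1$, and put $S=\sum_i\mathbb E_0[\gamma^{t_i};t_i<N]$. Then
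$$\mathbb E_0[\gamma^{\tau-1};\tau\le\nu]\le\pi S,\qquad \tilde mS\le\sum_{t\ge0}\gamma^t\mathbb P_0(N>t)+O(\ln A).$$
The second inequality holds because completing the cycle in progress at time $N$ takes $O(\ln A)$ steps on average, by Wald's identity.

By (8) and (19), the defender secures $u'+O(\varepsilon\ln A)=u'+o(\Delta^*)$. Combining this with (16) and (18) and letting $\eta\to0$ completes the proof. ∎

### E. Proof of Theorem 3

*Upper bound.* Let $S_L=\sum_{l\le L}1/l$. Spending all stops gives $v_L\le cS_L\le c(1+\ln L)$.

Alternatively, let $A=\max(1,HS_L/L)$ and stop at every time $t$ with
$$\max_{0\le i<t}\Lambda_{i+1}\cdots\Lambda_t\ge A.$$
By the maximal inequality for the reversed product, this event has $\mathbb P_0$-probability at most $1/A$ for each $t$. Successive stops become more expensive, so the first $n$ cost at most $ncS_L/L$. Summation by parts bounds the expected discounted cost of false alarms by $cS_LH/(LA)\le c$.

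By Hoeffding's inequality, an intrusion costs at most
$$r\sum_{n\ge1}\mathbb P_1(\Lambda_1\cdots\Lambda_n<A)\le\frac rI\ln A+O(1+\sqrt{\ln A}).$$
Finally, $\ln A\le\ln^+(H/L)+\ln(1+\ln H)$, which proves the upper bound.

*Lower bound.* Fix $\eta\in(0,1)$. If $L>H^{1-\eta}$, the claimed minimum is at most $(r/I)\eta\ln H$, and $v_L\ge0$ suffices. Otherwise put
$$n=\Big\lfloor\frac{1-\eta}I\ln\frac HL\Big\rfloor,\qquad A=(H/L)^{1-\eta/2},\qquad l_0=\lceil\ln^2H\rceil.$$
We claim that for large $H$ and all $l_0\le l\le L$,
$$v_l\ge u:=\min\{(1-\eta)c_l+\gamma v_{l-1},\ (1-\eta)rn\}. \tag{20}$$

Let $B=\eta c_l$ and $a=B/(2rnA)$. The attacker divides time into blocks of $n+1$ steps. At the first step of a block it starts with probability $a$, and it aborts once that block is over. After the defender's first stop, it behaves as in Lemma 3. Let $U^*$ be the infimum of the defender's loss against this strategy.

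Fix a pure defender strategy, and let $q$ be its $\mathbb P_0$-probability of stopping in the first block. Suppose the attacker starts, and extend the observations with law $f_1$ to the end of the block. The stopping probability is then at most
$$Aq+\mathbb P_1(\Lambda_1\cdots\Lambda_n>A)=Aq+o(1),$$
by the law of large numbers. Moreover, $(\gamma\rho_l)^n\to1$ and $R_l\to0$. These limits are uniform in $l$ and $L$. So the loss given a start is at least $(1-\eta/2)rn-rnAq$, and the total loss is at least
$$(1-a)\gamma^{n+1}\big[u+qB+\min(0,U^*-u)\big]+a\big[u+\eta rn/2-rnAq\big].$$
The terms in $q$ have a nonnegative sum, since $(1-a)\gamma^{n+1}\ge1/2$. Also,
$$a\eta rn/2\ge\eta^2cH^{\eta^2/2}\varepsilon/4\ge(n+1)\varepsilon u.$$
Hence $U^*-u\ge\gamma^{n+1}\min(0,U^*-u)$. This forces $U^*\ge u$ and proves (20).

Iterating (20) from $v_{l_0-1}\ge0$ gives
$$v_L\ge(1-\eta)\min\{c(\ln L-\ln l_0),\ rn\}-L\varepsilon rn,$$
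which holds trivially if $L<l_0$. Here $L\varepsilon rn=o(1)$ and $\ln l_0=o(\ln H)$. Letting $\eta\to0$ proves the formula for $v_L$.

*Worth.* Let $L=\lfloor H^\alpha\rfloor$. The defender can ignore any metric, so $v_L(f')\le v_L(f^\circ)\le cS_L$ for every $f'$. Choosing $f'$ with small enough $I>0$ gives $v_L(f^\circ)\sim c\alpha\ln H$. The formula for $W(f)$ follows. ∎
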